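# Synaptic balancing in closed form: a local learning rule that is integrable by quadratures only on rings of at most four neurons

Claude

*Autonomous unpublished manuscript*

Synaptic balancing is a plasticity rule that moves a recurrent network along a manifold of functionally equivalent weight configurations. Because it has Lax form, it has been described as integrable. We determine, for every strongly connected wiring diagram and almost all weights, whether the motion within this manifold can be integrated. It can exactly when the network is a directed ring of at most four neurons. Every other network has no closed-form conserved quantity on the manifold, and none of its synapses follows a closed-form time course. Exactly four of these other diagrams preserve an algebraic hypersurface, one of them through an unexpected quadratic identity. The same method shows that the Kuramoto model, on any connected graph with at least three vertices and almost any couplings, has no closed-form conserved function of its phase differences.

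## 1 Introduction

A learning rule is easiest to understand when its trajectories can be written down. Synaptic balancing, introduced by Stock, Harvey, Ocko and Ganguli [1], looks like a promising candidate. It is a Lax flow, and it conserves the product of the weights around every loop, and hence the spectrum. Those authors solved it for two neurons and reported knowing no solution for larger networks.

However, all of these conserved quantities are constant on the entire task-preserving manifold. They place no constraint on the path taken within it. We ask which wiring diagrams give that path (1) a closed-form conserved quantity, (2) an invariant algebraic hypersurface, or (3) a closed-form time course. Our main contribution is that, for generic weights, all three fail outside a list of seven diagrams, each with at most four neurons.

The key idea is to use the integrated cost of each synapse as a coordinate. In these coordinates the flow passes regularly through the states where one cost is infinite, and invariant hypersurfaces give rise to conserved polynomials, which can be classified by adding one path of synapses at a time. When there are no such polynomials, a closed-form conserved quantity has nowhere to be singular, and this forces it to be constant.

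The closest earlier work concerns special networks or special forms of integral. Haiden, Katzarkov, Kontsevich and Pandit [2] study the asymptotics of the same flow on acyclic graphs and note its Lotka–Volterra form. The three-neuron ring is a case of the generalized Kovalevskaya system, whose integrals are given by Petrera and Suris [3]. Invariant hyperplanes of Lotka–Volterra systems, and the integrals built from them, are treated in [4]. Liouvillian integrals of a three-variable Lotka–Volterra family are classified in [5]. For the Kuramoto model, Watanabe and Strogatz [6] found integrals for identical coupling, Thibeault et al. [7] give network conditions for integrals of several prescribed forms, and Taga [8] solves the case of three identical oscillators. Our results cover networks of every size, with no bound on degree and no prescribed formula.

### 1.1 Outline of this paper

In §2 we introduce the coordinates, and in §3 we solve the small rings. In §4 we classify invariant hypersurfaces. In §5 and §6 we exclude closed-form conserved quantities and time courses. In §7 we treat the Kuramoto model. The algebraic computations are in the appendices.

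## 2 Integrated costs give coordinates in which the flow crosses infinity

### 2.1 Network model

Let $E$ be the set of synapses $e=(j\to i)$, $i\ne j$, with positive initial cost $a_e$. Self-connections play no role. We assume that this wiring diagram is strongly connected and has $N\ge2$ neurons. A *loop* is a simple directed cycle.

With the power-law costs $c_{ij}\propto|J_{ij}|^p$ and the coordinates $h_k$ of [1], put $w_k=e^{ph_k}$ and absorb $p$ into time. Synaptic balancing becomes
$$
\dot w_k=g_kw_k,\qquad g_k=\sum_{e\text{ into }k}c_e-\sum_{e\text{ out of }k}c_e,\qquad c_{j\to i}=a_{j\to i}\frac{w_j}{w_i}. \tag{1}
$$
Writing $\beta_{j\to i}=\mathbf e_j-\mathbf e_i\in\mathbb Z^N$, the costs obey
$$
\dot c_e=-c_e\sum_f\langle\beta_e,\beta_f\rangle c_f. \tag{2}
$$
Only ratios of the $w_k$ matter. Thus (1) defines a vector field $D$ on the torus $T=(\mathbb C^*)^N/\mathbb C^*$, the complexified task-preserving manifold modulo overall scale.

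A *conserved quantity* is a nonconstant holomorphic germ $H$ on $T$ with $DH=0$. These exist near every non-equilibrium point, so the question is whether any has a formula. We use two notions of formula.

- $H$ is *Liouvillian* if it is built from rational functions by finitely many algebraic operations, exponentials and integrations.
- $H$ has *algebraic singularities* if it continues holomorphically along every path that avoids some algebraic hypersurface. This class includes all algebraic and all holonomic functions.

The network is *integrable by quadratures* if it has $N-2$ independent Liouvillian conserved quantities.

We call a network *generic* if the $a_e$ are algebraically independent over $\mathbb Q$. This excludes a set of measure zero. On a ring, rescaling $w$ and time converts any nonzero costs into any others, so statements about $D$ for generic rings hold for all rings.

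### 2.2 Integrated-cost coordinates

Set $\tau_e=\exp\int_0^tc_e\,dt$. Substitutions of this kind go back to Volterra, and a related one is used in [3]. Then
$$
w_k=\frac{\prod_{e\text{ into }k}\tau_e}{\prod_{e\text{ out of }k}\tau_e},\qquad c_e=a_e\prod_f\tau_f^{-\langle\beta_e,\beta_f\rangle}. \tag{3}
$$
Regard the $\tau_e$ as independent complex variables. Equation (3) defines a surjective homomorphism $\pi:(\mathbb C^*)^E\to T$, and $D$ lifts to
$$
X=\sum_ec_e\theta_e,\qquad \theta_e=\tau_e\,\partial/\partial\tau_e .
$$
The lift has two useful properties.

*Transversality.* Along $\tau_e=0$, the cost $c_e$ has a double pole and every other cost has at most a simple pole. Hence $\tau_eX$ is holomorphic and transverse to this hyperplane wherever the other coordinates are nonzero. For a polynomial $P$, the function $XP$ has at most simple poles.

*Grading.* The degree of a monomial on a loop is the sum of its exponents along that loop. Every $w_k$ has degree zero on every loop, so $X$ preserves these degrees. Let $V_{\mathbf d}$ be the space of polynomials with a given list $\mathbf d$ of loop degrees. Since every synapse lies on a loop, $V_{\mathbf d}$ is finite dimensional and $V_0=\mathbb C$.

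An *invariant* is a polynomial $P\in\mathbb C[\tau]$ with $XP=0$. Its components in the spaces $V_{\mathbf d}$ are again invariants. We call a wiring diagram *rigid* if its generic networks have only constant invariants.

## 3 Rings of three and four neurons are exactly solvable

Let $\mathcal R_m$ be the directed ring with synapses $1,\dots,m$, so that $c_k=a_k\tau_{k-1}\tau_{k+1}/\tau_k^2$, with indices modulo $m$. We call $\mathcal R_2,\mathcal R_3,\mathcal R_4$ the *small rings*. The first is solved in [1]. The integral of the second is known [3], and we include it for completeness.

**Proposition 1 (Small rings).** *The rings $\mathcal R_3$ and $\mathcal R_4$ are integrable by quadratures.*

1. *On $\mathcal R_3$, the ratio $(c_1^{-1}-c_2^{-1})/(c_2^{-1}-c_3^{-1})$ is conserved, and the trajectory is*
$$\tau_k^3=1+a_ks,\qquad t=\int_0^s\frac{ds}{3\tau_1\tau_2\tau_3}.$$
2. *On $\mathcal R_4$, put $\tanh^2\phi=c_1/c_3$ and $\tanh^2\psi=c_2/c_4$. Two independent conserved quantities are*
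$$
\Theta=\Big(\frac{c_1-c_3}{c_2-c_4}\Big)^2\Big(\frac{c_2c_4}{c_1c_3}\Big)^{3/2},\qquad
\Psi=\Theta\,(\sinh4\phi-4\phi)-(\sinh4\psi-4\psi).
$$
*The trajectory is $\tau_k^2=1+a_ks$ for odd $k$ and $\tau_k^2=1+a_kr$ for even $k$, where*
$$
\int_0^s\tau_1\tau_3\,ds=\int_0^r\tau_2\tau_4\,dr,\qquad t=\int_0^s\frac{ds}{2\tau_2\tau_4}.
$$

*Proof.* On $\mathcal R_3$, each $z_k=\tau_k^3/a_k=\tau_1\tau_2\tau_3/c_k$ has the same derivative $3\tau_1\tau_2\tau_3$. This gives the first part.

On $\mathcal R_4$, put $z_k=\tau_k^2/a_k$. Then $\dot z_1=\dot z_3=2\tau_2\tau_4$ and $\dot z_2=\dot z_4=2\tau_1\tau_3$. So $A=z_1-z_3$ and $B=z_2-z_4$ are constant and $\tau_1\tau_3\,dz_1=\tau_2\tau_4\,dz_2$, which gives the trajectory.

Substitution shows that $\Theta=\sqrt{a_1a_3}\,A^2/(\sqrt{a_2a_4}\,B^2)$. Since $z_1=A\cosh^2\phi$ and $z_3=A\sinh^2\phi$,
$$\int\tau_1\tau_3\,dz_1=\tfrac1{16}\sqrt{a_1a_3}\,A^2(\sinh4\phi-4\phi),$$
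and likewise for the even synapses. Hence $\Psi$ is conserved. It is independent of $\Theta$ because $(\Theta,\phi,\psi)$ are local coordinates on $T$. ∎

## 4 Only four other wiring diagrams preserve a hypersurface

We now describe four *sporadic* diagrams. Each has a polynomial $\Phi$ in the costs whose zero set is invariant, and an invariant $P_*$ equal to $\Phi$ times a monomial in $\tau$.

Three of them are rings with reciprocal synapses. Form $\mathcal R_3^+$ and $\mathcal R_4^+$ by adding the reverse of synapse 2 to the ring. Form $\mathcal R_4^{++}$ by adding the reverses of synapses 2 and 4. Take $q=3$ for the first diagram and $q=2$ for the other two. Equation (3) gives $c_1\tau_1^q/a_1=c_3\tau_3^q/a_3$, so we may take
$$\Phi=c_1-c_3,\qquad P_*=\tau_1^q/a_1-\tau_3^q/a_3 .$$

For the fourth, let the *book* $\mathcal B_n$ consist of a *spine* $v\to u$ and paths $u\to i\to v$ for $i=1,\dots,n$. Denote the costs of these synapses by $c_0,x_i,y_i$, their initial values by $a_0,a_i,a_i'$, and their coordinates by $\tau_0,\rho_i,\sigma_i$. With $\bar\rho=\prod\rho_i$ and $\bar\sigma=\prod\sigma_i$,
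$$
X=\frac{a_0\bar\rho\bar\sigma}{\tau_0}\partial_{\tau_0}+\tau_0Y,\qquad Y=\frac{Y_-}{\bar\rho}+\frac{Y_+}{\bar\sigma}, \tag{4}
$$
where $Y_-=\sum a_i\sigma_i\partial_{\rho_i}$ and $Y_+=\sum a_i'\rho_i\partial_{\sigma_i}$.

On $\mathcal B_2$, put $S=x_1+y_1+x_2+y_2$, $\Delta=x_1+y_1-x_2-y_2$ and $\Pi=x_1y_1-x_2y_2$. Equation (2) gives
$$\dot c_0=(S-2c_0)c_0,\qquad\dot\Delta=(c_0-2S)\Delta+6\Pi,\qquad\dot\Pi=(2c_0-S)\Pi .$$
Therefore
$$\Phi=c_0\Delta-2\Pi\quad\text{satisfies}\quad\dot\Phi=-(c_0+S)\Phi .$$
This quadratic decays at a rate exactly equal to the total cost. Consequently $P_*=\tau_0\bar\rho\bar\sigma\,\Phi$ is an invariant. Explicitly,
$$
P_*=2(a_2a_2'-a_1a_1')\tau_0^3+a_0\bar\sigma^2(a_1\sigma_1\rho_2-a_2\sigma_2\rho_1)+a_0\bar\rho^2(a_1'\rho_1\sigma_2-a_2'\rho_2\sigma_1). \tag{5}
$$

For a diagram that is neither a small ring nor sporadic, set $\Phi=P_*=1$.

**Proposition 2 (Classification of invariants).** *In a generic network that is not a small ring, every invariant is a polynomial in $P_*$. Thus the only diagrams that are not rigid are*
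$$\mathcal R_2,\ \mathcal R_3,\ \mathcal R_4,\ \mathcal R_3^+,\ \mathcal R_4^+,\ \mathcal R_4^{++},\ \mathcal B_2 .$$

The proof is in Appendix A. In Appendix B we deduce the following stronger form.

**Proposition 3.** *In such a network, every subspace of $V_{\mathbf d}$ that $X$ maps into itself is zero or is spanned by a power of $P_*$.*

This determines all invariant hypersurfaces, even those whose coefficients vary in time. Let $L\supset\mathbb C$ be a field with a derivation $\partial$ that kills $\mathbb C$. Write $L[T]$ for the Laurent polynomials on $T$ with coefficients in $L$, where $\partial$ acts on the coefficients.

**Proposition 4 (Invariant hypersurfaces).** *In a generic network that is not a small ring, suppose that a nonzero $\varphi\in L[T]$ divides $(D+\partial)\varphi$. Then $\varphi$ is a unit times a power of $\Phi$. In particular, a generic network with five or more neurons has no invariant algebraic hypersurface in $T$.*

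*Proof.* Write $(D+\partial)\varphi=K\varphi$. Newton polytopes add under multiplication, so the exponents of $K$ lie in the convex hull of $0$ and the $\beta_e$. A nonzero integer vector with zero sum has length at least $\sqrt2=\|\beta_e\|$. So the only integer points of this hull are $0$ and the $\beta_e$, and $K$ is an affine function of the costs.

Multiply $\varphi\circ\pi$ by a monomial to obtain a polynomial $P\in V_{\mathbf d}\otimes L$ divisible by no $\tau_e$. Then
$$(X+\partial)P=\Big(\kappa+\sum_e\kappa_ec_e\Big)P,\qquad \kappa,\kappa_e\in L.$$
The left side has no double pole along $\tau_e=0$, so every $\kappa_e$ vanishes:
$$XP=(\kappa-\partial)P. \tag{6}$$

Since $X$ commutes with $\kappa-\partial$, every $X^jP$ lies in $V_{\mathbf d}\otimes L$. Expand $P$ in a basis of $L$ over $\mathbb C$. Its components, together with their images under powers of $X$, span a subspace of $V_{\mathbf d}$ that $X$ preserves. Proposition 3 now gives the claim. ∎

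## 5 Beyond the small rings there is no closed-form conserved quantity

We use one result from differential algebra. *If a rational vector field has a Liouvillian conserved quantity, then it has one of the form $\int e^{-\int\alpha}\omega$, where $\omega\ne0$ and $\alpha$ are one-forms with algebraic coefficients, $d\alpha=0$ and $d\omega=\alpha\wedge\omega$.* This is Singer's theorem in dimension two [9], and [10, Theorem 3] in higher dimensions; see also [11]. Such a function has algebraic singularities, because it continues along every path that avoids the poles and branch loci of $\omega$ and $\alpha$.

**Proposition 5 (Integrability).** *A generic strongly connected network is integrable by quadratures if and only if it is a ring of at most four neurons. On any other diagram:*

1. *no conserved quantity on $T$ is Liouvillian or has algebraic singularities;*
2. *every rational function of the costs conserved by (2) is a rational function of the loop products $\prod_{e\in\gamma}c_e$.*

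*Proof.* The small rings were treated in §3. For any other diagram, suppose that $DH=0$ and that $H$ continues along every path avoiding an algebraic hypersurface $\Sigma\subset T$. For part 1 it suffices to show that $H$ is constant.

*Removing the singularities.* Pull $H$ back by $\pi$. Every branch satisfies
$$XH=0,\qquad\sum_{e\in\gamma}\theta_eH=0\quad\text{for every loop }\gamma. \tag{7}$$
Let $\Omega=\{P_*\ne0\}\subset\mathbb C^E$. Let $\hat\Sigma$ be the part of $\Omega$ that lies in $\pi^{-1}\Sigma$ or in a coordinate hyperplane.

By Proposition 4, the invariant components of $\Sigma$ lie in $\{\Phi=0\}$ and contribute nothing to $\hat\Sigma$. So, outside an algebraic set $Z$ of codimension at least two, $\hat\Sigma$ is smooth and transverse to a holomorphic vector field, either $X$ or $\tau_eX$.

Near such a point choose coordinates $(s,y)$ on a polydisc in which that field is $\partial_s$ and $\hat\Sigma=\{s=0\}$. On the universal cover of the complement of $\{s=0\}$, each branch of $H$ depends only on $y$. It therefore extends to the whole polydisc. Hence $H$ continues along every path in $\Omega\setminus Z$.

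Removing $Z$ from a ball leaves it simply connected, and holomorphic functions extend across $Z$. We thus obtain a holomorphic branch of $H$ near any chosen point of $\Omega$.

*Rigid diagrams.* Choose the origin. By (7), every monomial in the Taylor series of $H$ has degree zero on every loop. So $H$ is constant.

*Rings with reciprocal synapses.* Choose a point of $\Omega$ where the coordinates of all reciprocal pairs vanish. Each pair is a loop, so $H$ does not depend on these coordinates. The costs $c_1,c_3$ contain the factor $\tau_2$, while the remaining cost $c_4$ in $\mathcal R_4^+$ does not. Thus $XH=0$ gives $c_1\theta_1H+c_3\theta_3H=0$, together with $\theta_4H=0$ in $\mathcal R_4^+$. The ring itself is a loop, so $\theta_1H+\theta_3H=0$. Since $c_1\not\equiv c_3$, the function $H$ is constant.

*The book $\mathcal B_2$.* Choose the point $\tau_0=1$, $\rho_i=\sigma_i=0$. By (5), $(P_*,\rho_i,\sigma_i)$ are coordinates there, and in them $X=\tau_0Y$. Fix $P_*$. The field $Y$ is homogeneous, so each homogeneous Taylor component of $H$ in the $\rho_i,\sigma_i$ is killed by $Y$. It is then an invariant free of $\tau_0$, hence constant by Proposition 2. So $H$ is a function of $P_*$ alone. Since $P_*$ has degree 3 on each loop, (7) makes $H$ constant.

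For part 2, a conserved rational function is constant on generic task-preserving manifolds by part 1. By density it is unchanged by every rescaling $c_{j\to i}\mapsto c_{j\to i}w_j/w_i$. It is therefore a rational function of the monomials with this property. Their exponents are the integer circulations, which in a strongly connected diagram are generated by loops. ∎

## 6 Beyond the small rings no synapse has a closed-form time course

Say that a function of time is *obtained by first-order equations* if it lies in a tower $\mathbb C=L_0\subset\dots\subset L_n$ of differential fields of meromorphic germs, each of transcendence degree at most one over its predecessor. This allows algebraic operations, exponentials and integrals. It also allows elliptic functions, and solutions of any first-order algebraic differential equation whose coefficients have already been obtained.

**Proposition 6 (Time courses).** *In a generic network that is not a small ring, no nonconstant rational function on $T$, evaluated along the trajectory, is obtained by first-order equations. In particular, no cost $c_e(t)$ or weight $J_e(t)$, $e\in E$, is so obtained.*

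The passage from hypersurfaces to towers follows the method of Nishioka and Umemura for the first Painlevé equation [12, 13].

*Proof.* The functions $c_e(t)$ are algebraically independent over $\mathbb Q$, because their initial values are. By Proposition 5, the constants of the differential field $\mathbb Q(c(t))$ are generated by the loop products, and so have transcendence degree $|E|-N+1$. By the Wronskian criterion, this field is linearly disjoint from $\mathbb C$ over its constants. Hence the $N-1$ ratios $w_k(t)/w_N(t)$ are algebraically independent over $\mathbb C$.

Suppose they are independent over $L_i$ but not over $L_{i+1}$. Their transcendence degree drops by exactly one. Their relations then form a prime ideal of height one in $L_{i+1}[T]$, generated by a single $\varphi$. Differentiating this relation shows that $\varphi$ divides $(D+\partial)\varphi$. By Proposition 4, $\Phi$ vanishes along the trajectory, which contradicts independence over $\mathbb C$.

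So the ratios stay independent over $L_n$, which proves the first claim. Finally, $\dot c_e/c_e=p\dot J_e/J_e$, so a tower containing $J_e$ extends to one containing $c_e$. ∎

## 7 Generically coupled Kuramoto oscillators have no closed-form integrals

Take symmetric costs $a_{jk}=a_{kj}$, put $w_k=e^{i\vartheta_k}$, and add $i\omega_k$ to $g_k$ in (1). The result is the Kuramoto model
$$\dot\vartheta_k=\omega_k+2\sum_ja_{kj}\sin(\vartheta_j-\vartheta_k).$$
Functions on $T$ are now functions of the phase differences. The integrals of [6–8] occur at special couplings, and they show that genericity cannot be dropped from Proposition 5. We now show that any closed-form integral requires special couplings.

**Proposition 7.** *Fix a connected graph with $N\ge3$ vertices and any frequencies $\omega_k$. For almost every choice of couplings, the Kuramoto flow on $T$ has no invariant algebraic hypersurface, and no conserved quantity that is Liouvillian or has algebraic singularities.*

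*Proof.* The flow lifts to $X_{a,\nu}=X+\sum\nu_e\theta_e$, with constants $\nu_e$ depending only on $\omega$. Transversality and the grading persist. The derivation of (6), with $L=\mathbb C$, turns an invariant hypersurface into an eigenvector of $X_{a,\nu}$ in some $V_{\mathbf d}$ with $\mathbf d\ne0$.

The pairs $(a,\nu)$ admitting such an eigenvector form a closed algebraic cone, as one sees by eliminating $P\in\mathbb P(V_{\mathbf d})$ from $P\wedge X_{a,\nu}P=0$. There are countably many $\mathbf d$. So it suffices to show that, for our $\nu$, the cone does not contain every symmetric $a$.

Suppose it does. By scaling and closure it contains every $(a,0)$ with $a$ symmetric. Choose $a$ supported on a spanning tree, with algebraically independent positive values on its edges. Fix the non-tree variables at positive values where the eigenvector does not vanish identically. After rescaling $\tau$, we have a generic network on the bidirectional tree, which is rigid. By Proposition 3, $\mathbf d$ vanishes on the loops of this tree. Thus no element of $V_{\mathbf d}$ involves a tree variable.

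Now take all couplings nonzero, and let $P\in V_{\mathbf d}$ be an eigenvector. The costs of the non-tree synapses $f$ are distinct nonconstant monomials in the tree variables. Comparing coefficients gives $\theta_fP=0$ for all of them. So $\mathbf d=0$, a contradiction.

The claim about conserved quantities follows from the proof of Proposition 5 with $\Omega=\mathbb C^E$. ∎

## 8 Summary

The Lax form of synaptic balancing confines a network to its task-preserving manifold, but it rarely makes the motion there solvable. For generic weights on a strongly connected diagram, the possibilities are as follows.

| Wiring diagram | Invariant hypersurfaces | Closed-form conserved quantities |
|---|---|---|
| $\mathcal R_2,\mathcal R_3,\mathcal R_4$ | present | a complete set |
| $\mathcal R_3^+,\mathcal R_4^+,\mathcal R_4^{++}$ | only $c_1=c_3$ | none |
| $\mathcal B_2$ | only $c_0\Delta=2\Pi$ | none |
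| all others | none | none |

We have not classified the exceptional weights on a given diagram, nor diagrams that are not strongly connected.

## Appendix A: Classification of invariants

We prove Proposition 2 by showing that rigidity passes to larger diagrams, and then finding enough small rigid diagrams. Costs are generic throughout.

### A.1 Rigidity passes to larger diagrams

Divide the synapses into *inner* and *outer* ones, and split $X=X_0+X_1$ accordingly. Call a polynomial $P_0$ *admissible* if $X_0P_0=0$ and $X_1P_0=X_0Q$ for some polynomial $Q$. The first lemma is an algebraic form of Poincaré's small-parameter method.

**Lemma A.1.** *In a space $V$ spanned by finitely many monomials, the dimension of the invariants is at most that of the admissible polynomials.*

*Proof.* The matrix of $X$ on $V$ has entries in $\mathbb Z[a]$, so its rank is maximal at generic $a$. Hence the kernel of $X_0+\varepsilon X_1$ in $V[\varepsilon]$ has rank at least the dimension of the invariants. This kernel is a direct summand, since the quotient is torsion free. Setting $\varepsilon=0$ therefore gives a space whose dimension is that rank. The equations at orders $\varepsilon^0$ and $\varepsilon^1$ say that its elements are admissible. ∎

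An *ear* of a subdiagram is a directed path of new synapses whose interior neurons are new and whose endpoints, possibly equal, are old. A strongly connected diagram can be built from any strongly connected subdiagram by adding ears.

**Lemma A.2.** *Let $\Gamma_0$ be strongly connected, with at least three neurons.*

1. *If one ear is added to $\Gamma_0$, an invariant free of the variables of $\Gamma_0$ is constant.*
2. *If $\Gamma_0$ is rigid, so is every strongly connected diagram containing it.*

*Proof.* Let the ear be $f_1,\dots,f_\ell$, running from $u$ to $v$, so that $\sum_ic_{f_i}\theta_{f_i}P=0$. The case $\ell=1$ is immediate.

For $\ell\ge2$, the first, last and middle costs depend on the variables of $\Gamma_0$ through $w_u$, $w_v^{-1}$ and $1$ respectively. A product $\prod_{k\in\Gamma_0}w_k^{n_k}$ is free of these variables only if all $n_k$ are equal. So the three monomials are distinct, and $\theta_{f_1}P=\theta_{f_\ell}P=0$. Of the remaining terms, only the one with $c_{f_2}$ contains $\tau_{f_1}$. Thus $\theta_{f_2}P=0$, and we continue along the ear.

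For part 2 it suffices to add one ear, taking $\Gamma_0$ as inner. If $V_{\mathbf d}$ contains a nonzero invariant, it contains a nonzero admissible $P_0$. At positive rational values of the outer variables, $P_0$ is an invariant of a generic network on $\Gamma_0$. So $P_0$ is free of the inner variables. Then $\mathbf d$ vanishes on the loops of $\Gamma_0$, all of $V_{\mathbf d}$ is free of those variables, and part 1 applies. ∎

### A.2 Rings of five or more neurons are rigid

**Lemma A.3.** *For $m=2,3,4$, put $q=4,3,2$ respectively and $z_k=\tau_k^q/a_k$. The invariants of $\mathcal R_2$ and $\mathcal R_3$ are the polynomials in the differences $z_j-z_k$. Those of $\mathcal R_4$ are the polynomials in $A=z_1-z_3$ and $B=z_2-z_4$. For $m\ge5$, the ring $\mathcal R_m$ is rigid.*

*Proof.* For $m=2,3$, all $Xz_k$ are equal. So $X$ is tangent to the curves $\tau_k^q=a_k(s-s_k)$. For distinct $s_k$ such a curve is irreducible, because circling $s_k$ multiplies $\tau_k$ alone by a primitive $q$th root of unity. An invariant is constant on these curves. It is therefore a polynomial in the $z_k$ that is unchanged by a common translation.

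For $m\ge4$, take synapses $1,2,3$ as inner. Then
$$X_0=\tau_2G+\frac{a_2\tau_1\tau_3}{\tau_2}\partial_{\tau_2},\qquad G=\frac{a_1\tau_m}{\tau_1}\partial_{\tau_1}+\frac{a_3\tau_4}{\tau_3}\partial_{\tau_3}.$$
Put $y_1=\tau_1^2/(a_1\tau_m)$, $y_3=\tau_3^2/(a_3\tau_4)$ and $I=y_1-y_3$, so that $Gy_1=Gy_3=2$.

Suppose $X_0$ kills $P_0=\sum_{j\le d}p_j\tau_2^j$, where $p_d\ne0$ and $p_j=0$ for $j<0$. Then
$$Gp_d=0,\qquad Gp_{d-3}=-d\,a_2\tau_1\tau_3p_d .$$
So $p_d$ is constant on each conic $I=\text{const}\ne0$. On such a conic, $\tau_1\tau_3\,dy_1\propto\sqrt{y_1(y_1-I)}\,dy_1$ has a nonzero period around $[0,I]$, and so is not exact. This forces $d=0$. Hence $P_0=F(I)$, with coefficients that are Laurent polynomials in the outer variables.

Let $m=4$. The kernel of $X_0$ is then $\mathbb C[A,\tau_4]$. By Lemma A.1, the dimension of the invariants of degree $n$ grows at most linearly in $n$. So no three homogeneous invariants are algebraically independent, and every invariant is algebraic over $\mathbb C(A,B)$. It is then constant on the generic level sets of $(A,B)$, which are irreducible products of two conics. As above, it is a polynomial in $A$ and $B$.

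Let $m\ge5$, and suppose $R=X_1P_0=X_0Q$. Now $R$ is polynomial in $\tau_1,\tau_3$ and free of $\tau_2$. The absence of poles shows that $\tau_1$ never has exponent one in $Q$. The coefficient of $\tau_2^0$ gives $R=2a_2\tau_1\tau_3Q_2$, where $Q_2$ is the coefficient of $\tau_2^2$ in $Q$. Hence every term of $R$ contains $\tau_3$, and none has $\tau_1$-exponent $0$ or $2$.

The part of $R$ odd in $\tau_3$ is $c_4\theta_4P_0$, and
$$\theta_4P_0=(F^*-IF_I)+y_1F_I,$$
where $F^*$ is obtained by applying $\theta_4$ to the coefficients of $F$. This must be divisible by $y_1^2$. Treating $I$ and $y_1$ as independent variables gives $F_I=F^*=0$.

So $P_0$ is free of $\tau_1,\dots,\tau_4$. Then $R=\sum_{k=5}^mc_k\theta_kP_0$ is free of $\tau_3$, and must vanish. In this sum only $c_5$ contains $\tau_4$, so $\theta_5P_0=0$, and we continue around the ring. Thus $P_0$ is constant, and Lemma A.1 applies. ∎

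### A.3 Attaching synapses to a small ring

**Lemma A.4.** *Proposition 2 holds for the four sporadic diagrams, and the following diagrams are rigid:*

- *(a) two reciprocal pairs sharing one neuron;*
- *(b) $\mathcal R_3$ with an ear of length at least two from $u$ to $v$, where $v\to u$ is not a synapse of the ring (this includes $u=v$);*
- *(c) $\mathcal B_2$ together with the reverse of its spine;*
- *(d) $\mathcal R_4$ with an ear of length at least two.*

*Proof.* Take a ring $\mathcal R_m$ as inner. Let $b_k$ be $a_k$ times the monomial in the outer variables that occurs in $c_k$, and redefine $z_k=\tau_k^q/b_k$. Below, coefficients are Laurent polynomials in the outer variables.

By Lemma A.3, an admissible $P_0\in V_{\mathbf d}$ is a homogeneous polynomial $F$, of some degree $r$, in the differences listed there. For an outer synapse $f$, put
$$S_f=\theta_fP_0=F^{(f)}+\sum_k(\theta_fz_k)\frac{\partial F}{\partial z_k},$$
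where $F^{(f)}$ is obtained by applying $\theta_f$ to the coefficients. Admissibility says that $R=\sum_fc_fS_f$ equals $X_0Q$.

Consider an end synapse of an ear of length at least two, and name it by its variable $\rho$. We say it has *type* $(k,l)$ if its cost depends on the ring variables through $\tau_k/\tau_l$. By the symmetry of the exponents in (3), $\theta_\rho z_k=-z_k$ and $\theta_\rho z_l=z_l$, and the other $z$'s are free of $\rho$. The first synapse of the ear has type $(k,k+1)$, where $k$ enters $u$. The last has type $(k',k'-1)$, where $k'$ leaves $v$.

For $m=2,3$, let $M$ be $\tau_1^2\tau_2^2$ or $\tau_1\tau_2\tau_3$ respectively, and let $\delta=\sum_k\partial/\partial z_k$. For $0\le n_k<q$ and a polynomial $U(z)$,
$$X_0(\tau^nU)=\tau^nM\Big(\sum_k\frac{n_k}{z_k}+q\delta\Big)U. \tag{8}$$
So the equation $R=X_0Q$ splits according to the ring exponents modulo $q$. In the diagrams considered, each end synapse of an ear and each reversed synapse is alone in its class. Note also that $S_f$ has degree at most one in the direction $\delta$.

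*Case $m=2$.* In diagram (a), the two outer synapses have types $(1,2)$ and $(2,1)$. For the first, (8) with $n=(3,1)$ gives
$$S_\rho=(z_1+3z_2+4z_1z_2\delta)U$$
for some $U$. This operator raises the degree in the direction $\delta$ by exactly one. So $\delta U=0$, and $S_\rho$ vanishes on $z_1=-3z_2$.

With $I=z_1-z_2$ we have $S_\rho=F^{(\rho)}-(z_1+z_2)F_I$, and the vanishing reads $F^{(\rho)}=\frac12IF_I$. So $P_0$ is $\rho^{r/2}I^r$ times a factor free of $\rho$. As a function of $\tau$, it has a pole of order $r/2$ at $\rho=0$. Hence $r=0$ and $P_0$ is free of $\rho$. The other synapse is treated in the same way, which proves (a).

*Case $m=3$, ears.* Put $\xi_k=z_{k+1}-z_{k+2}$ and $\eta_k=2z_k-z_{k+1}-z_{k+2}$. For type $(1,2)$, equation (8) with $n=(0,1,2)$ gives
$$S_\rho=(z_3+2z_2+3z_2z_3\delta)U .$$
As before, $S_\rho$ vanishes on $z_3=-2z_2$. On that plane $\xi=\xi_1$ and $\eta=\eta_1$ are coordinates, with $\theta_\rho\xi=z_2=\xi/3$ and $\theta_\rho\eta=-2z_1-z_2=-\eta$. Hence
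$$F^{(\rho)}+\tfrac13\xi F_\xi-\eta F_\eta=0,\qquad\text{so}\qquad P_0=\sum_jC_j\,\rho^{-j/3}\xi^j(\rho\eta)^{r-j},$$
with $C_j$ free of $\rho$. As $\rho\to0$, both $\xi$ and $\rho\eta$ have finite nonzero limits. Since $P_0$ is a polynomial, only $j=0$ occurs. By symmetry,
$$\text{an end synapse of type }(k,l)\text{ forces }P_0=C_0(\rho\eta_k)^r,\text{ with }C_0\text{ free of }\rho. \tag{9}$$

In (b) we have $k\ne k'$, so the two ends force $r=0$. Then $\mathbf d$ vanishes on the ring, and Lemmas A.1 and A.2 give rigidity.

In $\mathcal B_2$ we have $k=k'$. Thus $P_0$ is a constant times $(\rho\sigma\eta_k)^r$, where $\sigma$ is the other ear variable. This has the same loop degrees as $P_*^r$. By Lemma A.1, there are no invariants beyond the polynomials in $P_*$.

*Case $m=3$, a reversed synapse.* If $f$ reverses synapse 2, then $c_f\propto\tau_2^2/(\tau_1\tau_3)$. Equation (8) with $n=(1,1,1)$ gives
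$$S_f=z_1z_3\big(z_1^{-1}+z_2^{-1}+z_3^{-1}+3\delta\big)U .$$
Since $S_f$ is a polynomial, $z_2$ divides $U$. A nonzero $U$ would then give degree at least two in the direction $\delta$. So
$$0=S_f=F^{(f)}+z_1F_{z_1}-2z_2F_{z_2}+z_3F_{z_3}.$$
Applying $\delta$ and using $\delta F=0$ gives $F_{z_2}=0$. Thus $P_0$ is free of $\tau_f$ and proportional to $\xi_2^r$.

In $\mathcal R_3^+$ this makes $P_0$ a constant times $P_*^r$. In (c), label the spine 2. Comparison with (9) gives $r=0$, and $P_0$ is free of all three outer variables. This proves (c).

*Case $m=4$.* For two adjacent ring synapses, the four terms of $X_0$ shift their pair of exponents by $(-2,1)$, $(1,-2)$, $(0,1)$ and $(1,0)$. So $R=X_0Q$ obeys two rules:

- (i) no term has both exponents at most zero;
- (ii) exponents $(-1,2)$ occur if and only if exponents $(2,-1)$ occur, since each arises exactly from exponents $(1,1)$ in $Q$.

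Also, $A$ and $B$ are coordinates on each plane $z_k=z_{k+1}=0$.

In (d), let the first ear synapse have type $(1,2)$. Then $S_\rho=(F^{(\rho)}-AF_A)-z_3F_A+z_2F_B$. No other summand of $R$ contains exponents $(-1,0)$ in $(\tau_2,\tau_3)$. So rule (i) removes the bracket, leaving
$$c_\rho S_\rho\propto\frac{\tau_1}{\tau_2}\,(z_2F_B-z_3F_A).$$

Apply (i) to $(\tau_3,\tau_4)$. The terms of this expression that are free of both variables are odd in $\tau_1$ and in $\tau_2$. Only a last synapse of type $(2,1)$ could cancel them. For every other type, $F_B=0$.

Apply (ii) to $(\tau_2,\tau_3)$. Only a last synapse of type $(4,3)$ produces $\tau_3^{-1}$. For every other type, $F_A=0$.

In each of the two remaining situations, a reflection of the labels exchanges the types of the two ends. It is $(1\,2)(3\,4)$ for type $(2,1)$, and $(1\,4)(2\,3)$ for type $(4,3)$. It also exchanges $A$ and $B$ up to sign. Running the argument from the other end therefore kills the remaining derivative. So $r=0$, and Lemmas A.1 and A.2 prove (d).

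Finally, let $f$ and $f'$ reverse synapses 2 and 4, omitting $f'$ and setting $a_{f'}=0$ in $\mathcal R_4^+$. We have
$$c_f=\frac{a_2a_fz_2}{\tau_1\tau_3},\qquad S_f=F^{(f)}+AF_A-2z_2F_B .$$
Rule (i) for $(\tau_3,\tau_4)$ gives $S_f=-2z_4F_B$. Symmetrically, $S_{f'}=2z_2F_B$ when $f'$ is present. Hence
$$R=2(a_4a_{f'}-a_2a_f)\,\frac{z_2z_4F_B}{\tau_1\tau_3}.$$
Rule (ii) for $(\tau_1,\tau_2)$ gives $F_B=0$. So $P_0$ is free of the outer variables and is a constant times $P_*^r$. Lemma A.1 completes the proof. ∎

### A.4 The book with three pages is rigid

**Lemma A.5.** *The diagram $\mathcal B_3$ is rigid.*

*Proof.* We first show that invariants free of $\tau_0$ are constant. Apply Lemma A.1 to the part of $V_{\mathbf d}$ free of $\tau_0$, taking $\mathcal B_2$ as inner. By Lemma A.4 and (5), every nonconstant invariant of $\mathcal B_2$ involves $\tau_0$. So a nonzero admissible polynomial forces $\mathbf d$ to vanish on the loops of $\mathcal B_2$, and Lemma A.2 applies.

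Now let $\sum_{j\le d}p_j\tau_0^j\in V_{\mathbf d}$ be a nonconstant invariant with $p_d\ne0$. By (4), $Yp_d=0$. So $p_d$ is constant, $d>0$, and every loop degree equals $d$. Also $Yp_{d-3}=-d\,a_0p_d\bar\rho\bar\sigma$. Hence some polynomial $Q$, cubic in each pair $(\rho_i,\sigma_i)$, satisfies
$$\bar\sigma Y_-Q+\bar\rho Y_+Q=\bar\rho^2\bar\sigma^2 .$$
Let $Q_j$ be its part of total degree $j$ in the $\rho_i$. Degrees 1, 11 and 6 of this equation give
$$Y_-Q_2=0,\qquad Y_+Q_7=0,\qquad\bar\sigma Y_-Q_7+\bar\rho Y_+Q_2=\bar\rho^2\bar\sigma^2 .$$

Each $\sigma_i$ divides $Q_2$, and by the last equation it divides $Y_+Q_2$. So $\sigma_i$ never has exponent one in $Q_2$, and
$$Q_2=\bar\sigma^3\sum_{i<j}\mu_{ij}\frac{\rho_i\rho_j}{\sigma_i\sigma_j}.$$
The equation $Y_-Q_2=0$ says that any two of the three numbers $a_ia_j\mu_{ij}$ sum to zero. So $Q_2=0$. Exchanging $\rho$ and $\sigma$ gives $Q_7=0$, which contradicts the last equation. ∎

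### A.5 Proof of Proposition 2

Let $\Gamma$ be a diagram that is not rigid. By Lemma A.2, it contains none of the rigid diagrams found above. By Lemma A.3, its longest loop has length $m\le4$. Letters refer to Lemma A.4.

If $m=2$, every synapse is reciprocated, and (a) gives $\Gamma=\mathcal R_2$.

If $m=4$, then (d) gives $N=4$. A diagonal $u\to v$ would form a triangle with one half of the ring, and the other half would be an ear of type (b). So all further synapses reverse ring synapses, and by (a) no two of them are adjacent. This leaves $\mathcal R_4$, $\mathcal R_4^+$ and $\mathcal R_4^{++}$.

If $m=3$ and $N=3$, then (a) leaves $\mathcal R_3$ and $\mathcal R_3^+$.

If $m=3$ and $N\ge4$, a triangle has an ear of length at least two. By (b), the ear closes a loop with one synapse of the triangle. Its length is then exactly two, so $\Gamma$ contains $\mathcal B_2$.

Suppose $\mathcal B_2$ has a further ear. It cannot join the two neurons off the spine, since that would create a longer loop. So its ends lie in one triangle. It is either a reversed synapse or, by (b), a path of length two, and it closes a loop with one synapse of that triangle. If this synapse is the spine, we obtain (c) or $\mathcal B_3$. Otherwise the new loop meets the other triangle in exactly one neuron, and we obtain (b). Hence $\Gamma=\mathcal B_2$.

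The invariants of the sporadic diagrams were determined in Lemma A.4. ∎

## Appendix B: Subspaces preserved by the flow

We prove Proposition 3. Let $W$ be the largest subspace of $V_{\mathbf d}$ that $X$ maps into itself, and assume $W\ne0$.

*The trace of $X$ on $W$ is zero.* The space $W$ is cut out by the linear conditions $X^jP\in V_{\mathbf d}$, whose coefficients lie in $\mathbb Z[a]$. So for all algebraically independent complex $a$, the trace is given by a single rational function of $a$. Every eigenvalue is $O(\|a\|)$, because the matrix of $X$ on $V_{\mathbf d}$ is linear in $a$. A rational function that obeys such a bound on a dense set is a linear form.

Doubling $\tau_e$ preserves the trace and multiplies each $a_f$ by $2^{-\langle\beta_e,\beta_f\rangle}$. In particular it divides $a_e$ by four. So the coefficient of $a_e$ in the linear form vanishes, for every $e$.

Now choose an eigenvector for each eigenvalue, repeated according to algebraic multiplicity. Their product is a nonzero homogeneous invariant. By Proposition 2 it is a constant times a power of $P_*$. On a rigid diagram this gives $\mathbf d=0$, and we are done.

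*Rings with reciprocal synapses.* Here $\mathbf d$ vanishes on each reciprocal pair, so $V_{\mathbf d}$ is free of their variables. Let $P\in W$. The costs $c_1,c_3$ contain $\tau_2$ and $XP$ does not, so $(c_1\theta_1+c_3\theta_3)P=0$. For $\mathcal R_3^+$ and $\mathcal R_4^{++}$ this says that $XP=0$.

For $\mathcal R_4^+$ it says that every element of $W$ is constant on the conics $P_*=\text{const}$ in the $(\tau_1,\tau_3)$ plane, and hence is even in $\tau_1$. But $XP=c_4\theta_4P$ lies in $W$ and is odd in $\tau_1$. So again $XP=0$, and Proposition 2 applies.

*The book $\mathcal B_2$.* The part of (5) free of $\tau_0$ has degree five in the $\rho_i$, so it is not a cube. Hence $P_*$ is irreducible, and every eigenvector is a constant times a power $P_*^r$. In particular, $X$ is nilpotent on $W$, with a one-dimensional kernel.

If $\dim W>1$, then $XP=P_*^r$ for some $P=\sum_{j\le3r}p_j\tau_0^j$ in $V_{\mathbf d}$. By (4), the coefficient of $\tau_0^{3r}$ shows that $Yp_{3r-1}$ is a nonzero constant. Now $p_{3r-1}$ is linear in each pair $(\rho_i,\sigma_i)$, so its terms have degree 0, 1 or 2 in the $\rho_i$. The operator $Y$ changes this degree by $-3$ or $+1$, and so cannot produce degree zero. Therefore $W$ is spanned by $P_*^r$. ∎
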